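\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Proj}{Proj}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Smoothed Policy Debiasing\\ and the Policy--Environment Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a debiasing method that turns simplicity of the environment into lower regret for any policy class with polynomial entropy beyond the Donsker threshold. It averages balancing weights over Gaussian perturbations of the policy and then optimizes over the policy class once. Its regret can be polynomially smaller than the worst-case regrets of both empirical risk minimization and the plug-in policy. We prove that it is optimal by finding, up to constants, the minimax regret as a function of sample size, policy entropy, environment entropy and the number of optimizations allowed. One optimization is as good as polynomially many, up to a logarithm. The objective has to be nonconcave: with concave objectives, the worst-case exponent shows no trade-off at all.
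\end{abstract}

\section{Introduction}

A decision rule learned from logged data is often required to lie in a prescribed class, and that class may be much richer than the rewards it acts on. There are then two standard ways to proceed. One can maximize an unbiased estimate of the value and pay for the complexity of the policies. One can also fit a reward model, optimize against it, and pay for the complexity of the environment. If the two classes have metric entropies $\epsilon^{-p}$ with $p>2$ and $\epsilon^{-q}$, the resulting regrets are $N^{-1/p}$ and $N^{-1/(2+q)}$.

Both routes are well understood \citep{qian2011,dudik2011,kitagawa2018,athey2021,foster2023}. \citet{bibaut2026} propose that debiasing can combine them. They move an empirical risk minimizer (ERM) along a natural gradient flow and bound its regret by a root-$N$ term plus products of an environment error and a policy error. The size of these products is left as a hypothesis. There is reason to expect a gain. Two smoothness indices combine in density estimation under adversarial losses \citep{singh2018,liang2021}, and two classes jointly govern learnability in \citet{hu2022} and \citet{hu2023}. Those methods, however, use a basis, a cover or a full description of the class. So does the procedure of \citet{rakhlin2017}, which repairs the failure of ERM beyond the Donsker threshold \citep{birge1993,kur2023}. What one can usually do with a large policy class is optimize over it.

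In this paper we determine how much of the trade-off can be obtained by optimization, and how to obtain it. The best worst-case regret is $N^{-\alpha+o(1)}$, with $\alpha$ as follows.
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lcc}
Optimizations over the policy class & $\alpha$ & $p=3,\ q=1$\\ \hline
polynomially many, concave objectives & $\max\{\frac1p,\frac1{2+q}\}$ & $1/3$\\
one, or polynomially many, any objectives & $\max\{\frac1p,\frac{1+(1-\theta)q/p}{2+q}\}$ & $5/12$\\
unlimited & $\frac{1+q/p}{2+q}$ & $4/9$
\end{tabular}
\end{center}
Here $\theta\in(0,1)$ is given in \eqref{eq:params}. It changes form at $q=2$, where the environment class crosses its own Donsker threshold. The last row matches the adversarial-loss exponent cited above. The middle row is our main result. The theorems also give the whole interpolation between the rows as the number of optimizations grows.

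The upper bound rests on one observation. Adding white noise of level $\sigma$ to a policy changes little that a simple environment can see. Yet it makes balancing weights, as functions of the policy, behave as if they had about $\sigma^{-2}$ degrees of freedom. This provides the benefit of a linear sieve for environment classes that have no linear structure. The weights we smooth are those of \citet{zubizarreta2015}; see also \citet{kallus2018} and \citet{hirshberg2021}. The analysis uses the PAC-Bayesian change of measure for Gaussian perturbations \citep{catoni2017} together with chaining, a combination explored by \citet{audibert2007}.

The lower bound hides a good policy among decoys that are exchangeable with it given the data. Hiding a solution from an optimization oracle is a familiar strategy \citep{hazan2016,okoroafor2026}. Here the objective is unrestricted and the learner knows the environment class completely. We handle the first difficulty with a counting argument in the style of \citet{clarkson1995}, and the second with the soft covering idea of \citet{wyner1975}.

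All three exponents are below $1/2$. Entropy conditions alone therefore do not give uniform root-$N$ unregularized regret beyond Donsker classes. This is consistent with the theorem of \citet{bibaut2026}, whose root-$N$ conclusion is conditional on its remainder.

\section{Setup}

We observe $2N$ i.i.d.\ triplets $(X,A,Y)$, divided into two splits of size $N$. The context $X$ has a known law $\mu$ on a finite set $\X$. No constant will depend on $|\X|$. The action $A$ is uniform on $\{-1,1\}$ and independent of $X$, and the reward is $Y\in[0,1]$. We identify a policy with its mean action $\pi:\X\to[-1,1]$. Write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, let $Q(a,x):=\E[Y\mid A=a,X=x]$, and set
\begin{align*}
Z&:=A(2Y-1), & f(x)&:=\E[Z\mid X=x]=Q(1,x)-Q(-1,x),\\
V(\pi)&:=\ip{f}{\pi}, & \Reg(\hat\pi)&:=\max_{\pi\in\Pi}V(\pi)-V(\hat\pi).
\end{align*}
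The mean reward of $\pi$ is $V(\pi)/2$ plus a constant.

Let $\cN$ denote covering numbers, with closed balls and arbitrary centers. A class $\mathcal G\subset[-1,1]^\X$ \emph{has exponent $p$} if
\[
\log\cN(\epsilon,\mathcal G,L^2(\omega))\le\epsilon^{-p}
\quad\text{for all $\epsilon>0$ and all probability measures $\omega$ on $\X$.}
\]
Throughout, the policy class $\Pi$ is nonempty and closed and has exponent $p>2$, and $f$ belongs to an environment class $\F$ with exponent $q>0$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $p$ and $q$.

\begin{definition}[Learner with budget $T$]
A query is an upper semicontinuous function $\Phi:[-1,1]^\X\to\R\cup\{-\infty\}$. An oracle for $\Pi$ is a fixed rule that returns a maximizer of $\Phi$ over $\Pi$. A learner is a measurable, possibly randomized procedure that receives $p,q,\mu,\F$ and the data, makes at most $T$ adaptive queries, and outputs an element of $\Pi$. It has no other access to $\Pi$, and its computation is unrestricted. A learner is concave if all its queries have convex superlevel sets.
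\end{definition}

Let $\mathcal R(N,T)$ be the infimum over learners of the supremum of $\E\Reg(\hat\pi)$ over $\X,\mu,\F,\Pi$, oracles, and reward laws with $f\in\F$. Let $\mathcal R_{\rm cav}(N,T)$ be the same quantity for concave learners. The rates are expressed through
\begin{equation}\label{eq:params}
\delta:=N^{-\frac1{2+q}},\qquad m:=N\delta^2=\delta^{-q},\qquad k:=\min\{\log(eT),m\},\qquad
\theta:=\frac{\frac12-\frac1p}{\frac12-\frac1p+\frac1{\bar q}},
\end{equation}
where $\bar q:=\max\{q,2\}$. Thus $\delta$ is the rate at which the environment can be estimated, and $1\le k\le m\le N$.

We use symmetrization, contraction, chaining and the standard concentration and moment inequalities as found in \citet{boucheron2013}.

\section{Smoothed balancing weights}\label{sec:weights}

In this section only, $\ip\cdot\cdot$ and $\|\cdot\|$ refer to an arbitrary finite-dimensional Euclidean space $E$. Let $G$ be a standard Gaussian vector in $E$, and let $w(S):=\E\sup_{u\in S}|\ip uG|$.

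\begin{definition}[Smoothed balancing weights]\label{def:g}
For a nonempty finite set $H\subset E$ and $\sigma>0$, let
\[
\K:=\Big\{y\in E:\max_{h\in H}|\ip yh|\le2\sigma w(H)\Big\},\qquad
g(u):=u-\E\Proj_\K(u+\sigma G).
\]
\end{definition}

\begin{remark}
The vector $\psi(y):=y-\Proj_\K(y)$ is the shortest one whose inner products with $H$ match those of $y$ to within $2\sigma w(H)$. We have $g(u)=\E\psi(u+\sigma G)$. So $g$ perturbs the policy, balances, and averages. It does not involve the policy class.
\end{remark}

We first record a standard chaining bound. In the next two lemmas constants may also depend on $D\ge1$.

\begin{lemma}\label{lem:chain}
Let $S\subset\{\|u\|\le2\}$ satisfy $\log\cN(\epsilon,S)\le D\epsilon^{-p}$ for all $\epsilon$, and let $M\ge1$. If $\log|S|\le DM$ or $\dim E\le M$, then $w(S)\lesssim M^{1/2-1/p}$. Consequently, for i.i.d.\ pairs $(W_i,X_i)$,
\begin{equation}\label{eq:mult}
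\E\sup_{\pi\in\Pi}\Big|\frac1n\sum_{i=1}^nW_i\pi(X_i)-\E W\pi(X)\Big|\lesssim(\E W^2)^{1/2}\,n^{-1/p}.
\end{equation}
\end{lemma}

\begin{proof}
Chaining down to scale $\rho:=M^{-1/p}$ costs $C\rho^{1-p/2}$. The remainders have norm at most $2\rho$, so their width is at most $C\rho\sqrt M$ under either hypothesis. Both terms are of order $M^{1/2-1/p}$. For \eqref{eq:mult}, symmetrize, replace signs by Gaussians, and condition on the sample. The vectors $(W_i\pi(X_i))_{i\le n}/(\sum_iW_i^2)^{1/2}\in\R^n$ have the distances of $L^2(\omega)$, where $\omega$ gives $X_i$ mass proportional to $W_i^2$. Apply the first claim with $M=n$.
\end{proof}

The next lemma is the main tool. After smoothing, the bound of Lemma~\ref{lem:chain} holds with no condition on cardinality or dimension.

\begin{lemma}\label{lem:smooth}
For every $u\in E$,
\begin{equation}\label{eq:bias}
\max_{h\in H}|\ip{u-g(u)}h|\le2\sigma w(H),\qquad\|u-g(u)\|\le\|u\|.
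\end{equation}
Let $R\in(0,1]$, $M\ge1$ and $\sigma=R/\sqrt M$. If $S\subset\{\|u\|\le R\}$ satisfies $\log\cN(\epsilon,S)\le D\epsilon^{-p}$ for all $\epsilon$, then
\begin{equation}\label{eq:width}
w(g(S))\lesssim M^{1/2-1/p}.
\end{equation}
\end{lemma}

\begin{proof}
The set $\K$ is closed, convex and symmetric. Hence $u-g(u)\in\K$ and $g(0)=0$. Both $\Proj_\K$ and $\psi$ are $1$-Lipschitz, so $u\mapsto u-g(u)$ and $g$ are too. This proves \eqref{eq:bias}.

\paragraph{Length of the weights.}
By Markov's inequality, $\dist(\sigma G,\K)=0$ with probability at least $1/2$. Its squared mean is therefore at most twice its variance, which is at most $\sigma^2$ by the Gaussian Poincar\'e inequality. Since $\|\psi(y)\|=\dist(y,\K)$, for $u\in S$ we get
\[
\big(\E\|\psi(u+\sigma G)\|^2\big)^{1/2}\le R+\sqrt3\,\sigma\le3R.
\]

\paragraph{Change of measure on a small ball.}
Let $\gamma_u$ be the law of $u+\sigma G$. Let $e(y):=\psi(y)/\|\psi(y)\|$, with $e(y)=0$ if $\psi(y)=0$, and let $G'$ be an independent copy of $G$. Fix $u_0\in S$. The Cauchy--Schwarz and Donsker--Varadhan inequalities give, simultaneously for all $u\in S$,
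\begin{align*}
\ip{g(u)}{G'}^2&\le9R^2\int\ip{e(y)}{G'}^2\,d\gamma_u(y)\\
&\le36R^2\Big\{\frac{\|u-u_0\|^2}{2\sigma^2}+\log\int\exp\big(\ip{e(y)}{G'}^2/4\big)\,d\gamma_{u_0}(y)\Big\}.
\end{align*}
The logarithm does not depend on $u$. Its mean is at most $\log\sqrt2$, by Jensen's inequality and $\|e(y)\|\le1$. Thus, for any $t>0$,
\begin{equation}\label{eq:local}
\E\sup_{u\in S,\ \|u-u_0\|\le t}|\ip{g(u)}{G'}|\le5R(1+t/\sigma)=5R+5t\sqrt M.
\end{equation}

\paragraph{From small balls to the whole set.}
Let $\rho:=M^{-1/p}$, and let $S_0\subset S$ be a $2\rho$-net with $\log|S_0|\le DM$. As $g$ is $1$-Lipschitz, Lemma~\ref{lem:chain} gives $w(g(S_0))\lesssim M^{1/2-1/p}$. For each $u_0\in S_0$, the variable
\[
\sup_{u\in S,\ \|u-u_0\|\le2\rho}|\ip{g(u)-g(u_0)}{G'}|
\]
has mean at most $6R+10\rho\sqrt M$ by \eqref{eq:local}, and it is $2\rho$-Lipschitz in $G'$. By Gaussian concentration, maximizing over $S_0$ adds at most $2\rho\sqrt{2DM}$ to this bound. Since $R\le1\le\rho\sqrt M=M^{1/2-1/p}$, we obtain \eqref{eq:width}.
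\end{proof}

\section{Cross-fitted smoothed policy estimator}

The estimator fits a pilot reward model on the first split and corrects its value estimates with smoothed weights on the second. Let $\ip\cdot\cdot_N$ and $\|\cdot\|_N$ be the empirical inner product and norm of the second split $(X_i,Z_i)_{i\le N}$. We apply Section~\ref{sec:weights} to $E=(\R^N,\ip\cdot\cdot_N)$, viewing functions as their vectors of values at $X_1,\dots,X_N$.

The amount of smoothing balances a noise term against a bias term:
\[
\nu(M):=\frac{M^{1/2-1/p}}{\sqrt N},\qquad\beta(M):=\delta\Big(\frac mM\Big)^{1/\bar q}.
\]
Let $M_*$ solve $\nu(M_*)=k^{-1/p}\beta(M_*)$. Since $\nu(m)=\delta m^{-1/p}$,
\begin{equation}\label{eq:Mstar}
(M_*/m)^{1/2-1/p+1/\bar q}=(m/k)^{1/p},\qquad\nu(M_*)=\delta\,(m^{1-\theta}k^\theta)^{-1/p}.
\end{equation}
In particular $M_*\ge m$. Algorithm~\ref{alg:main} states the procedure, with $C_0$ a large absolute constant.

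\begin{algorithm}[ht]
\caption{Policy learning with smoothed balancing weights}\label{alg:main}
\begin{algorithmic}[1]
\State If $M_*>N$, output a maximizer of $\ip\pi Z_N$ over $\Pi$ and stop. Otherwise set $M:=M_*$, $R:=\min\{1,4k^{-1/p}\}$ and $\sigma:=R/\sqrt M$.
\State On the first split, compute the least squares fit $\hat f$ of $Z$ over a $[-1,1]$-valued $\delta$-net of $\F$ in $L^2(\mu)$ with at most $e^m$ elements.
\State Choose a $2M^{-1/q}$-net $H$ in $\|\cdot\|_N$, with at most $e^M$ elements, inside the set
\[
\{h-\hat f:\ h\in\F,\ \|h-\hat f\|_N\le C_0\delta\}.
\]
Take $H=\{0\}$ if this set is empty. Form $g$ from $H$ and $\sigma$ by Definition~\ref{def:g}.
\State Set $\mathcal C:=\{0\}$. If $R<1$, repeatedly query $\pi\mapsto\min_{\pi'\in\mathcal C}\|\pi-\pi'\|_N$, adding the answer to $\mathcal C$ as long as its distance from $\mathcal C$ exceeds $R$.
\State Output the oracle's answer $\hat\pi$ to
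\[
\Phi(\pi):=\ip{\hat f}\pi+\max_{\pi'\in\mathcal C:\ \|\pi-\pi'\|_N\le R}\ip{\pi'+g(\pi-\pi')}{Z-\hat f}_N,\qquad\max\emptyset:=-\infty.
\]
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $q\neq2$ and $N,T\ge1$. Algorithm~\ref{alg:main} makes at most $T$ queries and satisfies
\[
\E\Reg(\hat\pi)\lesssim r_{N,T}:=\min\Big\{N^{-1/p},\ \delta\,(m^{1-\theta}k^\theta)^{-1/p}\Big\}.
\]
\end{theorem}

\begin{remark}
For $T=1$ the only query in Step 5 is
\[
\Phi(\pi)=\ip{\hat f}\pi+\ip{g(\pi)}{Z-\hat f}_N.
\]
This is the doubly robust objective with $g(\pi)$ in place of $\pi$ in the correction term. The regret is at most the environment error $\delta$ times a policy factor $Cm^{-(1-\theta)/p}$, which decays polynomially in $N$. No remainder condition is assumed, and neither class needs to be convex.
\end{remark}

\begin{remark}
The proof applies to any finite action set with a known logging policy $\pi_b\ge\kappa>0$. Replace $X$ by $(X,A)$, $Z$ by $Y$, $f$ by $Q$, and $\pi$ by $\kappa\pi(a\mid x)/\pi_b(a\mid x)$, and place the entropy conditions on these objects. The regret is multiplied by $1/\kappa$. For $q=2$, the entropy integral of $H$ costs an extra factor $\log(eN)$.
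\end{remark}

\begin{proof}
If $M_*>N$, then $r_{N,T}=\nu(N)=N^{-1/p}$ and \eqref{eq:mult} applies. Assume $M=M_*\le N$, so that $r_{N,T}=\nu(M)$.

\paragraph{Number of queries.}
If $R=1$ there is one query. If $R<1$, then $k>16$. The policies added to $\mathcal C$ are more than $R$ apart, so there are at most $\exp((2/R)^p)\le e^{k/4}$ of them. The total is at most $e^{k/4}+2\le e^{k-1}\le T$. In both cases every $\pi\in\Pi$ is within $R$ of $\mathcal C$. The function $\Phi$ is a finite maximum of continuous functions on closed sets, so it is a valid query.

\paragraph{The pilot.}
Let $b:=f-\hat f$. For $h$ in the net of Step 2, the excess loss $(Z-h(X))^2-(Z-f(X))^2$ is bounded by $4$, has mean $\|h-f\|^2$, and has second moment at most $16\|h-f\|^2$. Bernstein's inequality and a union bound show that, with probability at least $1-2e^{-m}$, all their empirical means are within $\|h-f\|^2/2+C\delta^2$ of their means. Comparing $\hat f$ with the net point nearest to $f$ gives $\|b\|\le C\delta$. Bernstein's inequality on the second split gives $\|b\|_N^2\le2\|b\|^2+C\delta^2$ with probability at least $1-e^{-m}$. So the event
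\[
\Omega:=\{\|b\|\le C_0\delta,\ \|b\|_N\le C_0\delta\}
\]
fails with probability at most $3e^{-m}\lesssim m^{-1/q-1/p}=\nu(m)\le\nu(M)$. Regret never exceeds $2$, so it suffices to bound it on $\Omega$.

\paragraph{Decomposition.}
Let $\xi_i:=Z_i-f(X_i)$ and $S:=\{\pi-\pi':\pi\in\Pi,\ \pi'\in\mathcal C,\ \|\pi-\pi'\|_N\le R\}$. Substituting $Z-\hat f=b+\xi$ in $\Phi$ gives
\[
\Reg(\hat\pi)\le2\sup_{\Pi}|\Phi-V|\le2(I+II+III),
\]
where
\[
I:=\sup_{\pi\in\Pi}|\ip b\pi_N-\ip b\pi|,\quad
II:=\sup_{u\in S}|\ip{u-g(u)}b_N|,\quad
III:=\sup_{\pi'\in\mathcal C,\,u\in S}|\ip{\pi'+g(u)}\xi_N|.
\]

\paragraph{Term $I$.}
Given the first split, \eqref{eq:mult} bounds the mean of $I$ by $C\|b\|N^{-1/p}$. When $\|b\|\le C_0\delta$, this is at most $C\delta m^{-1/p}\le C\nu(M)$.

\paragraph{Term $II$.}
On $\Omega$, the vector $b$ is within $2M^{-1/q}$ of $H$. By \eqref{eq:bias},
\[
II\le2RM^{-1/2}w(H)+2RM^{-1/q}.
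\]
If $q<2$, Dudley's integral up to radius $C_0\delta$ gives $w(H)\lesssim\delta^{1-q/2}=\delta\sqrt m$. If $q>2$, Lemma~\ref{lem:chain} with $q$ in place of $p$ gives $w(H)\lesssim M^{1/2-1/q}$. In both cases $M^{-1/2}w(H)\lesssim\beta(M)$. Also $M^{-1/q}=\delta(m/M)^{1/q}\le\beta(M)$. Hence $II\lesssim k^{-1/p}\beta(M)=\nu(M)$.

\paragraph{Term $III$.}
Condition on the first split and the contexts of the second. This fixes $g$, $\mathcal C$ and $S$, while the $\xi_i$ remain independent, centered and bounded by $2$. The coordinates of a standard Gaussian vector in $E$ have variance $N$. Symmetrization, contraction and comparison of signs with Gaussians therefore bound the conditional mean of $III$ by
\[
CN^{-1/2}\{w(\mathcal C)+w(g(S))\}.
\]
Lemma~\ref{lem:chain} applies to $\mathcal C$, because $\log|\mathcal C|\le k\le M$. Lemma~\ref{lem:smooth} applies to $S$, because $S\subset\Pi\cup(\Pi-\Pi)$. The bound is thus $C\nu(M)$.
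\end{proof}

\section{Optimality among all objectives}

\begin{theorem}\label{thm:lower}
For every $q>0$ and $T\ge N$, we have $\mathcal R(N,T)\gtrsim r_{N,T}$, even if $\Pi$ is required to be convex. Hence, for $q\ne2$ and $T\ge N$,
\[
\mathcal R(N,T)\asymp\min\Big\{N^{-1/p},\ \delta\,(m^{1-\theta}k^\theta)^{-1/p}\Big\}.
\]
\end{theorem}

\begin{remark}
No polynomial budget improves on the single query of Algorithm~\ref{alg:main} by more than a factor of order $(\log N)^{\theta/p}$. Reaching the rate $\delta m^{-1/p}$ of an unlimited learner requires $\log T\gtrsim N^{q/(2+q)}$. The model allows every penalty, loss and weighting scheme that can be built from the data, from $\F$ and from earlier answers.
\end{remark}

\begin{remark}
The theorem concerns learners that output a policy in $\Pi$, and it counts queries rather than running time. An entropy bonus with weight $\lambda$ changes values by $O(\lambda)$, so our bounds also hold for the soft regret of \citet{bibaut2026} when $\lambda$ is a small enough multiple of the rate. We make no claim for fixed $\lambda>0$.
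\end{remark}

\begin{proof}
We take $\X=\{1,\dots,M\}$ with $\mu$ uniform. Write $|\cdot|_p$ for the unnormalized $\ell_p$ norm, and let $B:=\{u\in\R^M:|u|_p\le1/16\}$. The small constants $c_1,c_2,c_3$ are chosen in that order.

\paragraph{Policy classes.}
We claim that if $L\ge3$, $z_1,\dots,z_L\in[-R,R]^M$ and $R\le(\log L)^{-1/p}/4$, then
\begin{equation}\label{eq:entropy}
\conv\{z_1,\dots,z_L\}+B\ \text{ lies in $[-1,1]^M$ and has exponent $p$.}
\end{equation}
The inclusion is clear. Fix $\omega$ and order the contexts so that $\omega_1\ge\omega_2\ge\cdots$. Let $|u|_p\le1$ and let $n\ge1$ be an integer. H\"older's inequality and $\omega_j\le1/j$ give
\[
\sum_{j>n}\omega_ju_j^2\le\Big(\sum_{j>n}\omega_j^{p/(p-2)}\Big)^{1-2/p}\le n^{-2/p}.
\]
Round the first $n$ coordinates toward zero to multiples of $n^{-1/p}$. The integer multipliers have $\ell_1$ norm at most $n$, which leaves at most $2^n\binom{2n}n\le8^n$ possibilities. This covers the unit $\ell_p$ ball at radius $2n^{-1/p}$, so that ball has entropy at most $5(2/\epsilon)^p$. It follows that $\log\cN(\epsilon/2,B)\le\epsilon^{-p}/2$.

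One ball of radius $\epsilon/2$ covers the convex hull if $\epsilon\ge2R$. Otherwise, by Maurey's sampling argument, the averages of $\lceil(2R/\epsilon)^2\rceil$ of the $z_j$ form an $\epsilon/2$-net. Its log-cardinality is at most $2(2R/\epsilon)^p\log L\le\epsilon^{-p}/2$. Adding the two nets proves \eqref{eq:entropy}.

\paragraph{Environments.}
For $s\in\{-1,1\}^M$ and $a\le1/2$, let $Y$ be Bernoulli with mean $(1+aAs_X)/2$. Then $f=as$ and $Z\in\{-1,1\}$, and $A$ is independent of $(X,Z)$. A set $\F$ of such functions has exponent $q$ whenever $\log|\F|\le a^{-q}$, since one ball covers it for $\epsilon\ge a$.

Let $\mathcal D$ denote the data. If $s$ is uniform, its coordinates are independent given $\mathcal D$, with means
\[
\eta_x=\tanh(S_x\operatorname{artanh}a),\qquad S_x:=\sum_{i\le2N}Z_i1\{X_i=x\}.
\]
Suppose $Na^2\le M\le N$. Given $s$, the mean of $S_x$ has absolute value $2Na/M\le2\sqrt{N/M}$. Rosenthal's inequality bounds its centered $L^p$ norm by $C\sqrt{N/M}$. Since $|\eta_x|\le2a|S_x|$,
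\begin{equation}\label{eq:eta}
(\E|\eta_x|^p)^{1/p}\le Ca\sqrt{N/M},\qquad\E|\eta|_p\le Ca/\nu(M).
\end{equation}

\paragraph{A bound for every budget.}
Take $M=\lceil m\rceil$, $a=c_1\delta$, $\F=\{-a,a\}^M$ and $\Pi=[-\rho,\rho]^M\subset B$, where $\rho=M^{-1/p}/16$. For small $c_1$ both classes have the required exponents. The optimal value is $a\rho$. Under uniform $s$, any learner has mean value at most $a\rho\,\E|\eta_1|\le a\rho/2$, by \eqref{eq:eta}. Thus
\begin{equation}\label{eq:stat}
\mathcal R(N,T)\gtrsim\delta m^{-1/p}\qquad\text{for all }T.
\end{equation}
This proves the theorem when $k>c_3m$. From now on $k\le c_3m$, so $k=\log(eT)$.

\paragraph{The hard instance.}
Let $M:=\lfloor\min\{M_*,N\}\rfloor$, so that $\nu(M)\asymp r_{N,T}$. By \eqref{eq:Mstar} and $N/m=m^{2/q}\ge c_3^{-2/q}$, we can make $M/m$ as large as we wish by decreasing $c_3$. Set
\[
(\tau,a):=\begin{cases}(\sqrt{m/M},\ c_1\delta),&q\le2,\\(1,\ c_1M^{-1/q}),&q>2,\end{cases}
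\qquad R:=c_2\frac{\nu(M)}{\beta(M)}.
\]
In both cases,
\begin{equation}\label{eq:relations}
a=c_1(\tau^2M)^{-1/q}\le c_1\delta,\quad\tau^2M\ge m,\quad R\le c_2k^{-1/p},\quad R\tau a=c_1c_2\nu(M).
\end{equation}
Draw $n:=\lceil100\exp(\tau^2M+2Na^2)\rceil$ independent uniform sign vectors $s^1,\dots,s^n$, and let $\F:=\{as^i:i\le n\}$. For small $c_1$ we have $\log n\le8\tau^2M\le a^{-q}$, so $\F$ has exponent $q$. The true $s$ is a uniformly chosen entry of this list.

Given $s$, and independently of $\mathcal D$, draw $v\in[-1,1]^M$ with independent coordinates of densities $(1+\tau s_xt)/2$. Let $L:=20(T+1)(M+1)$. Draw decoys $d_1,\dots,d_{L-1}$ uniformly from $[-1,1]^M$, independently of each other and of everything else. Define
\[
\Pi_0:=\conv\{Rd_1,\dots,Rd_{L-1}\}+B,\qquad\Pi:=\conv(\Pi_0\cup\{Rv\}).
\]
Since $M\le N\le T$, we have $\log L\le5k$. By \eqref{eq:entropy}, $\Pi$ has exponent $p$ for small $c_2$.

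The oracle returns the lexicographically first maximizer. If its answer for a larger class lies in a smaller class, that is also its answer for the smaller class. Fix any learner. We will show that
\begin{equation}\label{eq:miss}
\Pr(\hat\pi\in\Pi_0)\ge17/20.
\end{equation}

\paragraph{Decoupling the environment class.}
Let $P_0$ be the law of $(v,\mathcal D)$ when $\tau=a=0$, and let $\ell_s$ be the likelihood ratio of $(v,\mathcal D)$ given $s$ with respect to $P_0$. Then
\[
\E_0\ell_s^2=(1+\tau^2/3)^M(1+a^2)^{2N}\le n/100.
\]
Given the list, $(v,\mathcal D)$ has density $n^{-1}\sum_i\ell_{s^i}$. Consider a second experiment in which $s$ is instead drawn uniformly from $\{-1,1\}^M$, independently of the list. There the density is $\bar\ell:=2^{-M}\sum_s\ell_s$. The two joint laws of the list, $v$ and $\mathcal D$ are at total variation distance
\[
\tfrac12\,\E\,\E_0\Big|\frac1n\sum_i\ell_{s^i}-\bar\ell\Big|\le\tfrac12\big(\E_0\ell_s^2/n\big)^{1/2}\le\tfrac1{20}.
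\]
The event in \eqref{eq:miss} depends only on these variables, the decoys and the learner's random seed. It is therefore enough to show that it has probability at least $18/20$ in the second experiment.

\paragraph{Turning the hidden policy into a decoy.}
In the second experiment, given $\mathcal D$ and the list, the $v_x$ are independent with densities $(1+\tau\eta_xt)/2$. Define
\[
d_L(x):=v_x+\tfrac12\tau\eta_x(v_x^2-1).
\]
This is twice the conditional distribution function evaluated at $v_x$, minus one. Hence $d_1,\dots,d_L$ are i.i.d.\ uniform given $\mathcal D$, the list and the seed. By \eqref{eq:eta} and \eqref{eq:relations},
\[
\E\,R|v-d_L|_p\le R\tau\,\E|\eta|_p\le Cc_1c_2.
\]
For small $c_2$, Markov's inequality gives $R(v-d_L)\in B$ with probability at least $19/20$. On that event,
\begin{equation}\label{eq:sandwich}
\Pi_0\subset\Pi\subset\Pi_+:=\conv\{Rd_1,\dots,Rd_L\}+B.
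\end{equation}

\paragraph{Exchangeability.}
Run the learner on $\Pi_+$, which also has exponent $p$, with the same data and seed. Its answers and output make up at most $T+1$ policies. Call $j$ essential if one of them lies outside $\conv\{Rd_i:i\ne j\}+B$. By Carath\'eodory's theorem, each policy has a representation that uses at most $M+1$ indices. So at most $(T+1)(M+1)$ indices are essential.

The run depends on $d_1,\dots,d_L$ only through the set $\Pi_+$. By exchangeability, $L$ is essential with probability at most $(T+1)(M+1)/L=1/20$. If it is not essential, all answers and the output lie in $\Pi_0$. If \eqref{eq:sandwich} also holds, induction on the queries shows that the runs on $\Pi$ and $\Pi_+$ coincide. This proves \eqref{eq:miss}.

\paragraph{Regret.}
Return to the original experiment. The variable $\ip sv$ has mean $\tau/3$ and variance at most $1/M$. By Chebyshev's and Hoeffding's inequalities,
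\[
\ip sv\ge\tau/4\qquad\text{and}\qquad\max_{j<L}\ip s{d_j}\le\tau/16
\]
except with probability $144/(\tau^2M)+L\exp(-\tau^2M/512)$. This is at most $1/10$ for small $c_3$, because $\tau^2M\ge k/c_3$. Next, \eqref{eq:relations} gives $R\tau M^{1/p}\ge c_2\sqrt{M/m}\ge1$, so
\[
\max_{u\in B}\ip su=M^{-1/p}/16\le R\tau/16.
\]
On these events $V(Rv)\ge R\tau a/4$, whereas $V\le R\tau a/8$ on $\Pi_0$. With \eqref{eq:miss}, the regret is at least $R\tau a/8\asymp r_{N,T}$ with probability at least $3/4$. Regret is nonnegative, so some realization of $(\F,\Pi,f)$ has expected regret at least $c\,r_{N,T}$.
\end{proof}

\section{Concave objectives}

The objective in Algorithm~\ref{alg:main} is in general not concave. We now show that this cannot be avoided.

\begin{theorem}\label{thm:concave}
For every $q>0$ and $T\ge N$,
\[
\mathcal R_{\rm cav}(N,T)\asymp\min\{N^{-1/p},\ \delta k^{-1/p}\}.
\]
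Linear queries attain the upper bound, and the lower bound holds for convex $\Pi$.
\end{theorem}

\begin{remark}
Importance-weighted, doubly robust and plug-in objectives are concave, with or without an entropy bonus. So is a proximal natural gradient step, which maximizes a linear function minus a Kullback--Leibler divergence. The theorem thus covers the procedure of \citet{bibaut2026} when its flow is implemented by such steps, however the gradients are estimated. With $\exp(N^{o(1)})$ steps, it cannot improve on the better of the ERM and plug-in exponents uniformly over pairs $(\Pi,\F)$. Gains for particular pairs are not excluded.
\end{remark}

\begin{proof}
We treat the two bounds in turn.

\paragraph{Upper bound.}
ERM attains $N^{-1/p}$ by \eqref{eq:mult}. For the other term, take the pilot of Algorithm~\ref{alg:main}. As before, we may condition on a first split for which $b=f-\hat f$ satisfies $\|b\|\le\Delta:=C_0\delta$. The plug-in policy has regret at most $2\Delta$, which settles $k<4$.

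Otherwise let $n:=\lfloor k/4\rfloor$ and draw $X_1',\dots,X_n'$ from $\mu$. For every $z\in\mathbb Z^n$ with $|z|_1\le2n$, query
\[
\Phi_z(\pi):=\ip{\hat f}\pi+\frac\Delta n\sum_{i=1}^nz_i\pi(X_i').
\]
This takes at most $2^n\binom{3n}n\le16^n\le T$ queries. Output the answer with the largest value of $\ip\pi Z_N$.

For the analysis, let $z_i^*$ be independent unbiased roundings of $b(X_i')/\Delta$ to an adjacent integer. Then $\E|z_i^*|\le1$ and $\E(z_i^*)^2\le2$. By \eqref{eq:mult}, $\E\sup_\Pi|\Phi_{z^*}-V|\lesssim\Delta n^{-1/p}$. By Chebyshev's inequality, $z^*$ is among the queried vectors except with probability $2/n$. In the exceptional case the answer for $z=0$ still has regret at most $2\Delta$. So the best answer has expected regret at most $C\delta k^{-1/p}$. By symmetrization and Lemma~\ref{lem:chain}, selecting among at most $e^k$ answers on the second split adds at most $C\nu(k)\le C\delta k^{-1/p}$.

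\paragraph{The hard instance.}
We reuse the notation of the previous section and choose $c_1,c_2,c_3$ afresh. By \eqref{eq:stat} we may assume $k=\log(eT)\le c_3m$. Take
\[
M:=N,\quad a:=c_1\delta,\quad R:=c_2\min\{k^{-1/p},N^{-1/p}/\delta\},\quad n:=\lceil C_1T^2M^2e^{2Na^2}\rceil,
\]
with $C_1$ a large absolute constant. Draw $\F=\{as^1,\dots,as^n\}$ and $s$ as before, and let $\Pi:=\conv(B\cup\{Rs\})$. Since $\log n\le Cm$, the class $\F$ has exponent $q$ for small $c_1$. By \eqref{eq:entropy}, $\Pi$ has exponent $p$. The oracle returns the lexicographic answer for $B$ whenever that answer is optimal over $\Pi$, and the lexicographic answer for $\Pi$ otherwise.

\paragraph{Each query tests a halfspace.}
Run the learner on $B$, and consider one of its queries $\Phi$. The set $\{\Phi>\max_B\Phi\}$ is convex and disjoint from $B$. If it is empty, the answers for $B$ and $\Pi$ agree. Otherwise, let $p':=p/(p-1)$. By separation, there is $u$ with $|u|_{p'}=1$ such that $u\cdot\pi\ge1/16$ on this set. If $Ru\cdot s<1/16$, every point of $\Pi$ with $u\cdot\pi\ge1/16$ lies in $B$, and the answers again agree. So the runs on $B$ and $\Pi$ coincide unless $s$ belongs to one of at most $T$ sets
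\[
J_u:=\{s'\in\{-1,1\}^M:Ru\cdot s'\ge1/16\},\qquad|u|_{p'}=1,
\]
which depend only on $\F$, the data and the seed.

\paragraph{Halfspaces have small posterior mass.}
Let $\Omega':=\{R|\eta|_p\le1/32\}$. The marginal law of $s$ is uniform, so \eqref{eq:eta} gives $\Pr(\Omega')\ge9/10$ for small $c_2$. Consider the posterior given $\mathcal D$ alone, and let $j:=\lceil k\rceil$. The $j$ coordinates of $u$ that are largest in absolute value contribute at most $2j^{1/p}$ to $u\cdot(s-\eta)$. The others have squared $\ell_2$ norm at most $j^{2/p-1}$. By Hoeffding's inequality, they contribute more than $2j^{1/p}$ with probability at most $e^{-2j}$. For small $c_2$ we have $4Rj^{1/p}<1/32$. On $\Omega'$, therefore, every $J_u$ has posterior mass at most $e^{-2k}$.

It remains to account for the learner's knowledge of $\F$. Let $\ell_s$ now be the likelihood ratio of $\mathcal D$ alone with respect to $a=0$, so that $\E_0\ell_s^2\le e^{2Na^2}$. By Sauer's lemma there are at most $(2^M+1)^{M+1}$ distinct sets $J_u$. Symmetrization over the list and the maximal inequality for finite classes give
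\begin{align*}
\Pr(\Omega'\text{ holds and the runs differ})
&\le T\,\E\,\E_0\Big[1_{\Omega'}\sup_u\frac1n\sum_{i=1}^n\ell_{s^i}1\{s^i\in J_u\}\Big]\\
&\le Te^{-2k}+CTM\sqrt{e^{2Na^2}/n}\le\frac14.
\end{align*}
In the second step we used that the mean of $\ell_{s^i}1\{s^i\in J_u\}$ over $s^i$ is $\bar\ell$ times the posterior mass of $J_u$, and that $\E_0\bar\ell=1$.

\paragraph{Regret.}
With probability at least $1/2$, the output lies in $B$ and has value at most $aN^{-1/p}/16$. The policy $Rs$ has value $Ra$. For small $c_3$,
\[
RN^{1/p}=c_2\min\{(N/k)^{1/p},1/\delta\}\ge1.
\]
The expected regret is thus at least $Ra/4\asymp\min\{N^{-1/p},\delta k^{-1/p}\}$.
\end{proof}

\end{document}
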